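# The Structural Frontier of MPE Inference in Possibilistic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding whether a possibilistic network has a sufficiently plausible explanation (MPE) is NP-complete under both the min-based and the product-based chain rule. This paper studies on which structures (DAGs with prescribed finite domains) this hardness persists. We introduce the *gate number* of a structure. Given a bound k on it, min-based MPE is solvable in time n^{poly(k)}, where n is the number of table entries. Conversely, every structure of large gate number k can encode arbitrary 3SAT instances of length k^{Ω(1)}. Assume that, for some ε > 0 and all large m, 3SAT on length m needs circuits of size 2^{m^ε}. Then, on an arbitrary class of structures, min-based MPE takes quasi-polynomial time exactly when the gate number is polylogarithmic in n. For product-based MPE the condition is polylogarithmic treewidth, which is strictly more restrictive.

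## I. INTRODUCTION

Possibilistic networks describe uncertain information by a directed acyclic graph (DAG) and local tables, combined by minimum or by product. Benferhat, Levray and Tabia showed that MPE and MAP queries are NP-complete under both rules, through reductions from 3SAT and to SAT or weighted MaxSAT [1], [2]. Their hardness reduction builds its own graph. One may therefore try to extend hardness to prescribed graphs, or to replace the SAT call by an efficient algorithm on them. This paper locates where these two improvements meet.

The usual criterion is treewidth. Under complexity assumptions, small treewidth is necessary for inference in undirected graphical models [3]. It is also necessary for Bayesian networks [4] and binary constraint satisfaction [5] when the reduction may choose large domains. With prescribed domains, treewidth cannot be the answer for min-based networks, since some graphs of large treewidth only generate 2SAT instances. Backdoor treewidth [6] combines these two sources of tractability, but gives only a sufficient condition. To our knowledge, no criterion with a matching lower bound on each individual structure was known.

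We show that the obstruction is a wall in which each branch vertex has at least three values or at least two parents in the wall. Theorem 1 is the lower bound and Theorem 3 is the algorithm. Neither assumes a closure property, bounded degree or an excluded minor. For comparison, Theorem 2 adapts the grid-minor argument of [3] to product-based networks.

Several ideas come from earlier work:

- separators made of paths that depend on the unknown solution [8];
- tree decompositions obtained from a spanning tree and the dual graph [9];
- dynamic programming over candidate bags [10];
- recursion on sets with small boundary, as in [13].

Lemma 5 is in the spirit of [11], and Lemma 6 in that of [12].

Section II recalls the background and Section III defines the gate number. Section IV proves the lower bounds. Sections V and VI give the algorithm and its analysis. Section VII derives the classification.

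## II. BACKGROUND ON POSSIBILISTIC NETWORKS AND GRAPH MINORS

### A. Possibilistic networks

A *structure* G is a DAG with a finite domain of at least two values at each node. A network on G gives each node v a table π(v | par(v)) of rational degrees in [0,1]. The table is normalised: for each value of the parents, some value of v has degree 1. The degree of a complete assignment is the minimum, or the product, of its local degrees. We write Π(e) for the largest degree of an assignment that extends the evidence e.

The size n = n(G) is the total number of table entries. Running times omit a factor polynomial in the bit length of the degrees. Paths, connectivity and treewidth refer to the underlying undirected graph.

### B. Results on graph minors

The elementary wall of order k is the k×k grid with alternate vertical edges removed, in the brick pattern. A *wall* is a subdivision of it, and its *branch vertices* are those of degree three.

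A *separation* (L,R) consists of two vertex sets that cover the graph, with no edge between L∖R and R∖L. Its order is |L∩R|. A *tangle* of order θ contains one orientation (L,R) of each separation of order less than θ, so that no three subgraphs induced by the sides L cover the graph. Deleting a set A leaves a tangle of order θ−|A|. A tangle *controls* a K_h minor if none of its separations of order less than h has a branch set inside L∖R.

**Fact 1** ([14], Section 12). Let r(S) be the least order of a separation (L,R) in the tangle with S ⊆ L, or θ if there is none. Then r is the rank function of a matroid.

**Fact 2** ([15], Section 5). Consider a vertex set S and a K_h minor with h ≥ 2|S|. Suppose that no separation (L,R) of order less than |S| has S ⊆ L and a branch set inside R∖L. Then any disjoint pairs of vertices of S can be joined by disjoint paths.

A *near-embedding* writes a graph as an edge-disjoint union of subgraphs, called *cells* and *vortices*. Each is assigned a closed disc in a surface, and some of its vertices, its *pins*, are placed on the boundary of that disc. Two discs, and likewise two subgraphs, meet only in common pins. A cell has at most three pins. A vortex with pins z₁,…,z_m, in order around its disc, has a path decomposition whose i-th bag contains z_i.

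The *pieces* are the cells and the vortex bags. The *boundary* W of a cell is its set of pins. The boundary of the i-th bag of a vortex consists of z_i and the intersections with the adjacent bags. The rest of a piece is its *interior*.

**Fact 3** (local structure theorem). There is a polynomial f with the following property. If a tangle of order at least f(h) controls no K_h minor, then deleting some set A leaves a near-embedded graph in which:

- |A|, the Euler genus, the number of vortices and all boundary sizes are less than f(h)/2;
- the interior of each piece lies on side L of a separation in the tangle with separator A∪W.

The theorem is due to Robertson and Seymour [16]; see [13], [17] for this formulation. The polynomial bounds are from [18, Theorem 1.2 and Section 15]. They are stated there for a mesh, and the standard passage from tangles to walls [17] loses only a polynomial.

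**Fact 4** ([19]). For some constant c, treewidth at least r^c forces an r×r grid minor and a wall of order r.

**Fact 5** ([20]). If a multigraph of treewidth b is cellularly embedded in a surface of Euler genus g, then its dual has treewidth at most b+g+3.

**Fact 6** (from orthogonal drawings [21]). A planar graph with m vertices and maximum degree three has a subdivision in a wall of order O(m). One can be found in polynomial time.

## III. INFERENCE ON A PRESCRIBED STRUCTURE

**Definition 1.** The problem π_m-D-MPE is specified as follows.

*Input:* a min-based network, evidence e and a rational t in (0,1].

*Question:* is Π(e) ≥ t?

The problem π_∗-D-MPE is the same for product-based networks. The MAP decision problems of [1] ask an equivalent question, since max_q Π(q,e) = Π(e).

**Definition 2.** A *gate* is a node v together with three of its neighbours, such that v has at least three values or at least two of these neighbours are parents of v. A *gate wall* is a wall in which every branch vertex forms a gate with its three neighbours in the wall. The *gate number* γ(G) is the largest order of a gate wall in G, taken to be at least 2.

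**Example 1.** Let G be planar, with every node that is the centre of a gate lying on the outer face. The branch vertices of a large wall cannot all lie on one face, so γ(G) = O(1). Both the treewidth and the number of gates can be arbitrarily large.

**Example 2.** Take any undirected graph and make its vertices Boolean roots. Replace each edge by a subnetwork of bounded size that receives arcs from the two ends. A central branch vertex of a large wall starts three long, otherwise disjoint paths, so it cannot lie inside a subnetwork. It is therefore a root and not the centre of a gate. Hence γ(G) = O(1).

This remains true if all non-root nodes receive one new common parent, since a large wall has a large subwall avoiding that parent. Here gates may occur in every branch set of an arbitrarily large grid minor. The gate number can thus be bounded when the bidimensionality [7] of the set of gate centres is not.

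## IV. LOWER BOUNDS ON EVERY STRUCTURE

Both reductions use a subgraph J of a wall, made of paths that we call *wires*. Each arc of J carries a bit, which is a chosen function of the value of its tail. A table reads only the bits on its incoming arcs in J. Nodes outside J have all degrees equal to 1, and unused values of nodes in J have degree 0.

A node with no outgoing arc in J is observed to have value 1. Its value 0 always has degree 1, so the degree of value 1 may be any function of the incoming bits. An inner node of a wire behaves in one of three ways:

- with one incoming arc, it copies the bit;
- with no incoming arc, it sends the same freely chosen bit both ways;
- with two incoming arcs, it is a *collider* and can impose any constraint or weight on its two bits.

### A. From 3SAT to MPE on a gate wall

**Theorem 1.** There are δ > 0 and a polynomial-time algorithm with the following property, for all large k. Given a structure G, a gate wall of order k in it, and a 3CNF Ψ of length at most k^δ, it produces evidence e and normalised tables on G with degrees in {0,1}. Under either chain rule, Π(e) = 1 if Ψ is satisfiable, and Π(e) = 0 otherwise.

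*Proof.* By [22], after a polynomial reduction we may assume that the incidence graph of Ψ is planar and that clauses have two or three literals. We may also assume that each variable occurs twice with one sign and once with the other.

Surround each variable vertex by two nested hexagons. In a hexagon a₁b₁a₂b₂a₃b₃, the a_i are joined inwards and the b_i outwards. Its two perfect matchings shift the three connections cyclically by 0 or by 1, so two hexagons realise every rotation.

Embed this planar graph in the wall by Fact 6. Choose the rotations so that, whenever a variable node has exactly one outgoing arc, that arc leads to the occurrence of minority sign. Discard unused edges. This gives J, with one wire per occurrence. We define its tables by saying which values are permitted, that is, have degree 1.

- *Variable node with an outgoing arc.* Its value is a truth value, and each outgoing arc carries the truth value of its literal. A value is permitted if it makes true the literal of every incoming arc that carries 1. The incoming literals all have the same sign, so the table is normalised.
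- *Clause node with an outgoing arc.* Its value names an outgoing arc or, if there is an incoming arc, is "none". Only the named arc carries 1. Naming an arc is always permitted, and "none" is permitted if some incoming bit is 1. Two values suffice unless the node has degree three and at most one incoming arc. In that case three are needed, and Definition 2 provides them.
- *Observed nodes.* A variable node forbids incoming 1s on opposite literals. A clause node requires an incoming 1. A collider requires the bit on the clause side to be at most the bit on the variable side.

In an assignment of degree 1 extending e, each clause has a wire that carries 1 at the clause end, hence at the variable end. These literals are consistent, so Ψ is satisfiable.

Conversely, take a model of Ψ and choose one true literal in each clause. The clause names its arc if it is outgoing, and takes "none" otherwise. Put 1 on the chosen wires and 0 on the wires of false literals. Any other wire must carry 1 at the variable end if its arc is outgoing there, and 0 at the clause end if its arc is outgoing there. If both requirements apply, the wire contains a collider and the bit changes there. Otherwise a constant bit works. ∎

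### B. From independent set to product-based MPE on a wall

**Theorem 2.** There is δ > 0 such that, for all large k, satisfiability of 3CNFs of length at most k^δ reduces in polynomial time to π_∗-D-MPE on any structure supplied with a wall of order k.

*Proof.* We reduce from independent set on planar graphs of maximum degree three [23], without isolated vertices. Replace each edge uv by a 4-cycle a₁a₂b₁b₂, a vertex adjacent to u, a₁ and a₂, and a vertex adjacent to v, b₁ and b₂. Embed the result by Fact 6.

As G is acyclic, each subdivided 4-cycle has a node with two incoming arcs on the cycle. This node is internal to a path on the cycle from some a_i to some b_j. We can therefore keep one wire for each edge uv, with a chosen collider on it. All other colliders impose equality.

An original vertex with an outgoing arc sends one bit on all such arcs, and we mark one of them. It may always send 0. It may send 1 if all its incoming bits are 1, and it is then *selected*. An original vertex with no outgoing arc is selected if all its incoming bits are 1. Its observed value has degree 1 in that case and 1/2 otherwise.

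A chosen collider gives degree 0 to the bits (1,1). Otherwise it gives a factor 1/2 for each side that carries 0 and starts with a marked arc.

In an assignment of positive degree, the selected vertices are independent and each unselected vertex contributes exactly 1/2. Every independent set occurs, by putting 1 on exactly the half-wires at its vertices. Hence Π(e) = 2^{α−m}, where m is the number of vertices and α is the independence number. ∎

## V. MPE QUERYING OF MIN-BASED NETWORKS WITHOUT LARGE GATE WALLS

**Theorem 3.** Given k, the problem π_m-D-MPE on structures with γ(G) < k can be decided deterministically in time n^{poly(k)}.

We describe the algorithm here and show in Section VI that it misses no solution. Put h = 7k² and θ = 10f(h) + 10(3k²+3)⁴.

### A. Subproblems with small boundary

A *state* of v is a joint value of v and its parents that agrees with e and has degree at least t. For each arc from u to v, we require the states of u and v to give u the same value. The answer is "yes" exactly when these constraints have a solution.

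A *subproblem* is a connected set C whose set X of outside neighbours has size at most 3θ, together with states on X. It asks whether these states extend to C. There are n^{O(θ)} subproblems, including the components of G, and we solve them by increasing |C|. If |X| < 3θ, try every state of one vertex v of C and look up the components of C−v.

Suppose now that |X| = 3θ. Let G_C consist of the edges with an end in C, and leave each vertex of X only its given state. For |Y| < θ, a component of G_C−Y is *large* if it contains more than 2θ vertices of X, and *small* otherwise.

**Lemma 1.** Whether given states on Y extend to a small component K can be read from earlier subproblems.

*Proof.* Each component of K∖X has its neighbours in Y∪(K∩X), a set of size at most 3θ. It is a proper subset of C, because C ⊆ K would imply X∖Y ⊆ K. Edges between Y and K∩X are checked directly. ∎

If some Y leaves only small components, we try all states on Y and are done. Otherwise each Y leaves a unique large component β(Y), which shrinks as Y grows. The separations (L,R) of order less than θ with β(L∩R) ⊆ R form a tangle, since each has |L∩X| < θ.

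### B. Reduction to a 3-connected core

The algorithm tries every set A with |A| ≤ θ−4 and all consistent states on A. It checks the small components by Lemma 1. There remains H = G_C[β(A)], in which we keep only the states compatible with those on A.

**Lemma 2.** One can compute in polynomial time a set B ⊆ V(H) such that:

1. each component of H−B has at most two neighbours in H and fewer than θ vertices of X;
2. the graph Γ on B, which joins two vertices when H has a path between them with no inner vertex in B, is 3-connected;
3. B∖Y ⊆ β(A∪Y) whenever |Y| ≤ 2.

*Proof.* Take Tutte's decomposition of H into blocks and triconnected components, with cycles split into triangles. Orient each tree edge towards the large component left by A and its separator, and let B be a sink bag. This gives item 1. If |B| ≤ 3, then β(A∪B) contradicts item 1. So B is a 3-connected component, which gives item 2.

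Each vertex of Y destroys at most one vertex or one edge of Γ. Hence B∖Y lies in a single component of H−Y. By item 1, β(A∪Y) meets B, which gives item 3. ∎

By Lemma 1, the components of H−B become unary restrictions on B and binary constraints on the edges of Γ.

A neighbour u of v in Γ is *incoming* if some path from v to u with no inner vertex in B begins by stepping to a parent of v. If u is not incoming, the constraint on uv depends on the state of v only through the value of v. Call v *simple* if it is Boolean and has at most one incoming neighbour. Let T be the set of all other vertices of B.

Replace the state of each simple vertex by its value, allowing a pair on an edge if some allowed pair of states projects to it. This *reduced problem* is equivalent to the previous one. Indeed, at most one constraint depends on the full state of a simple vertex, and a witness for that constraint supplies the state. The same argument applies to any subset of the constraints.

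### C. Candidate separators

The constraints among simple vertices, including their domains, form a 2CNF. Compute a model τ, and abandon the current choice of A and its states if there is none. For adjacent simple vertices, write u ⇒ v if the pair (1−τ(u), τ(v)) is forbidden. Give the i-th edge of Γ length 2^i, so that shortest paths are unique.

**Definition 3.** A *segment* is a partial assignment of one of the following kinds:

- one vertex with any element of its domain in the reduced problem;
- a shortest directed ⇒-path, with the values 1−τ;
- a shortest path of Γ whose vertices are all simple, with the values τ.

A *candidate* is a union of at most κ segments that is a well-defined assignment and violates no constraint. Here κ = poly(k) is fixed by Lemma 7.

**Lemma 3.** Suppose that the reduced problem is satisfiable and T ≠ ∅. Then it has a solution σ, and Γ has a spanning forest F rooted at T, such that σ is a union of at most three segments on every subpath of a path to a root.

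*Proof.* Choose σ so that the set U of simple vertices on which σ differs from τ is minimal. This set is closed under ⇒. Let U₀ consist of the vertices of U adjacent to T, and let U′ ⊆ U be the set reachable from U₀.

Reset U∖U′ to τ. Constraints that meet T, or lie inside U′, are unaffected. Constraints between simple vertices outside U′ hold because τ is a model. The remaining ones hold because no ⇒-arc leaves U′. Minimality gives U′ = U.

Attach each vertex of U₀ to a neighbour in T. Add the shortest directed paths from U₀ to the rest of U. Finally, add the shortest paths from T∪U to all other vertices. This is the required forest. ∎

Write ∂D for the neighbourhood of D in Γ. The algorithm considers the pair (B,∅) and all pairs (D,α), where α is a candidate and D is a component of Γ−dom(α). By increasing |D|, it *accepts* a pair if one of the following rules applies.

- **R1.** D avoids T, and 2SAT shows that α on ∂D extends to D.
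- **R2.** |A|+|∂D| < θ, the component of H−∂D containing D is small, and Lemma 1 shows that α on ∂D extends to D. To check this, try all states on ∂D that project to α.
- **R3.** Some candidate α′ is defined on all of ∂D and agrees there with α, its domain meets D, and (D′,α′) is accepted for every component D′ of D−dom(α′).

The subproblem is answered "yes" if (B,∅) is accepted for some choice of A and its states. By induction, every accepted pair has an extension to D, so a "yes" is correct. There are n^{O(κ)} candidates, and the total time is n^{poly(k)}.

## VI. ANALYSIS OF THE ALGORITHM

Consider a satisfiable subproblem for which the tangle exists. We find a set A such that (B,∅) is accepted when A receives the states of a solution.

**Lemma 4.** For any A tried by the algorithm, each v ∈ T forms a gate with a triple Q of neighbours in H such that β(A∪{v}∪Y) meets Q whenever |Y| ≤ 2.

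*Proof.* Use the matroid of Fact 1 in G_C−A−v. Suppose that |Y| ≤ 2, v ∉ Y, and β(A∪{v}∪Y) contains no neighbour of v. Then it equals β(A∪Y), which contains v by Lemma 2, a contradiction. So the neighbours of v have rank at least three. This suffices if v is not Boolean.

If v is Boolean, it has two incoming neighbours. The corresponding paths meet only in v, by item 1 of Lemma 2. A set Y with |Y| ≤ 1 and v ∉ Y misses one of them. The end of that path lies in β(A∪{v}∪Y) by item 3, hence so does the parent through which it starts. Thus the parents of v have rank at least two. Extend two independent parents to three independent neighbours. ∎

### A. The case of a clique minor

**Lemma 5.** If the tangle controls a K_h minor, then T = ∅ for some A tried by the algorithm.

*Proof.* Consider families of m ≤ k² gates whose centres and triples are all disjoint. Write T₀ for the set of centres and S for the union of the triples, and require S to be independent in the matroid of G′ = G_C−T₀. Take m maximal.

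Suppose that m = k². At least 6k² = 2|S| branch sets avoid T₀. Since the minor is controlled, a separation violating the hypothesis of Fact 2 in G′ would belong to the tangle, against the independence of S. Assign one gate to each vertex of the elementary wall of order k, and join members of the triples along its edges by Fact 2. This gives a gate wall of order k. Hence m < k².

Put s = 3m, and work in G′. For a set U of rank at most s+3, choose a separation (L_U,R_U) in the tangle of order r(U), with U ⊆ L_U and L_U maximal. Let Y_U = L_U∩R_U. By minimality of the order, each a ∈ Y_U has a neighbour a′ outside L_U, and we fix one. By maximality of L_U and submodularity of the order, r(U+a′) = r(U)+1.

Let 𝒰 consist of the sets obtained from S by at most three steps U ↦ U+a′. Let A be the union of T₀ and all Y_U with U ∈ 𝒰. Then |A| ≤ 5(3k²+3)⁴.

Suppose that v ∈ T, and take Q from Lemma 4. Both v and Q lie in β(A), so they avoid S∪T₀. By maximality of m, the set S∪Q is dependent in G′−v. The tangle of G′ therefore contains a separation (L,R) of order at most s+3 with S∪Q ⊆ L and v ∈ L∩R.

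Start with U = S, and replace (L,R) by (L∪L_U, R∩R_U). The order does not increase, because the opposite corner (L∩L_U, R∪R_U) has order at least r(U). The vertex v stays in the separator, because v ∈ β(A) ⊆ R_U. If some a ∈ Y_U now lies outside R, then a′ ∈ L. In that case replace U by U+a′ and repeat. Since r(U) ≤ s+3 throughout, this happens at most three times.

At the end, L∩R contains Y_U, which has at least s vertices, all in A. So L∩R ⊆ A∪{v}∪Y for some Y with |Y| ≤ 2. Then β(A∪{v}∪Y) ⊆ R∖L misses Q, a contradiction. ∎

In this case rule R1 accepts (B,∅).

### B. The case of a near-embedding

Otherwise take A from Fact 3. We may assume T ≠ ∅, and we take σ and F from Lemma 3.

Split each cell into its connected components and discard everything outside H. Discarded vortex pins are kept as dummy points. By Fact 3, every interior contains fewer than θ vertices of X. In particular, every cell has a pin.

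Define ρ: V(H) → B by fixing B and sending each component of H−B to one of its neighbours. The fibres of ρ are connected, and contracting them gives Γ. Lift F to a forest of H rooted at T, using a spanning tree in each fibre.

A piece is *special* if it is a vortex bag or its interior meets T. Let T⁺ be the union of T and the boundaries of the special pieces. The *ray* of a vertex is its forest path up to the first vertex of T⁺. By Lemma 3, σ is a union of at most three segments on the ρ-image of any ray. The ray of a pin ends at a pin and avoids all special interiors.

Draw a multigraph M on the pins as follows. Join any two pins of a cell, and join consecutive pins of each vortex. Inside each vortex, add a *hub* adjacent to all its pins. We treat the components of M separately, a one-vertex component being trivial. Each has a cellular embedding of Euler genus g < f(h). Add a *centre* in each face, joined to all its corners, to obtain a triangulation Δ.

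Define a spanning forest F′ of Δ. Its roots are the hubs, the dummy pins and the pins in T⁺. The parent of any other pin is the next pin on its ray, with which it shares a cell. Each centre is attached to one corner of its face.

**Lemma 6.** The graph Δ/F′, obtained by contracting every tree of F′, has treewidth poly(k).

*Proof.* Otherwise Fact 4 gives an r×r grid minor, with r as large a polynomial in k as we need. Extend its branch sets to a partition of Δ into connected sets V_p, indexed by grid positions. Each contains a root of F′. Distances between positions are measured in the maximum norm. We construct a gate wall of order k in three steps.

*Step 1: a square with only local edges.* Contract the sets V_p and consider the embedded grid, which has r² vertices and E = 2r(r−1) edges. Let d be the number of its faces that are discs, and d₄ the number of those of length four. Euler's formula gives d ≥ 2−g−r²+E.

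The faces other than these d₄ have total length 2E−4d₄ ≥ 6(d−d₄), as the grid is bipartite. Thus d₄ ≥ 3d−E, and this total length is at most 6E−12d ≤ 12(r+g).

So all but 12(r+g) positions are incident only with discs bounded by unit squares. For such a position p, the set V_p is adjacent only to sets V_q at distance one. Fewer than f(h) positions contain hubs. For suitable r = poly(k), there is therefore a square of side 1000k with no exceptional position and no hub. All positions used below lie at least 20 steps inside it.

*Step 2: a grid of subsets of H.* Let Z_p consist of the pins in V_p and the pins on faces whose centres lie in V_p. It is connected in M, its members have positions within distance one of p, and none of them belongs to a vortex. Let K_p be the union of the cells that have a pin in Z_p. Then:

- (a) K_p is connected and meets T;
- (b) K_p meets K_q whenever p and q are adjacent in the grid;
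- (c) a vertex in K_p or adjacent to it lies in some K_q, and every such q is within distance 5 of p.

For (a), cells are connected, and a root in V_p is in T or is a pin of a special cell. For (b), an edge of Δ between V_p and V_q gives a common cell or a common pin. For (c), the pins of a cell of K_p are within distance 2 of p, so those of any cell meeting it are within distance 3. If a cell of K_q meets the latter, they share a pin, which is within distance 2 of q.

*Step 3: routing the wall.* Place an elementary wall of order k in the square, scaled by 100 and with margin 100. For each wall vertex P, let H_P be the union of the K_p within distance 40 of P. For each wall edge, let its *arm* be the union of the K_p along it at distance at least 40 from both ends.

By (c), the sets H_P are disjoint, the arms are disjoint, and an arm meets only the sets H_P at its ends. At most one H_P contains more than 2θ vertices of X. Two distant copies of the wall fit in the square, so we may assume that none does.

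Fix P. If its degree is below three, add auxiliary arms in unused directions. Choose v ∈ K_P∩T and take Q from Lemma 4. In the subgraph induced by H_P and its three arms, delete v and contract each arm. We claim that three disjoint paths join Q to the contracted arms.

For j = 1, 2, 3, let the j-th *ring* be the union of the K_p at distance from 10j to 10j+4 from P. For each arm, let its *spoke* be the union of the K_p in that direction at distance from 10 to 40. The rings are connected and disjoint. So are the three spokes taken with their arms, and every spoke meets every ring. Hence a set Y of at most two vertices misses one ring, and one spoke with its arm.

Let Y₀ consist of the uncontracted vertices of Y. The set β(A∪{v}∪Y₀) meets Q and is not contained in H_P. Follow a path in it from Q until it leaves H_P. By (c), its positions start within distance 5 of P and change by at most 5 at each step. It therefore reaches the surviving ring before any arm. Thus Y does not separate Q from the arms, and Menger's theorem proves the claim.

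Join v to these three paths, and discard those that lead to auxiliary arms. Inside each real arm, connect the two paths that arrive there. The result is a gate wall of order k, a contradiction. ∎

**Lemma 7.** For some κ = poly(k), H has a tree decomposition with two kinds of bags.

- An *ordinary* bag is a union of at most κ/3 rays and avoids all special interiors.
- Each piece has a leaf, attached to an ordinary bag that contains its boundary. The bag of the leaf is the union of that bag and the piece.

*Proof.* The dual of Δ/F′ has the triangles of Δ as vertices, adjacent across edges outside F′. By Lemma 6 and Fact 5, it has a tree decomposition of width poly(k). In each bag, replace every triangle by the F′-paths from its three corners to their roots.

This is a tree decomposition of Δ. Indeed, a vertex x is contributed by the triangles that have a corner in the subtree below x. A walk around this subtree visits all these triangles and crosses an edge of F′ at most once, namely the parent edge of x. So these triangles are connected in the dual.

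Next, whenever a bag contains a vortex pin z_i, add the boundary of the i-th bag of that vortex. Each F′-path contains at most one vortex pin, so this adds poly(k) vertices, each of which is its own ray. Replace each F′-path by the ray of its first real pin, if it has one, and drop hubs, centres and dummy pins. Finally attach the leaves. This is possible because the pins of a cell form a clique of M.

Every edge of H lies in a piece, so it remains to check that the bags containing a given vertex are connected. A vertex belongs to the boundaries of an interval of bags in a vortex. The corresponding pins form a path in M, which includes the vertex if it is a pin, so its bags are connected. An interior vertex x of a cell occurs in an ordinary bag exactly when that bag contains a pin of the cell whose ray passes through x. The subtrees of all these pins contain the bag to which the leaf of the cell is attached. ∎

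*Proof of Theorem 3.* Applying ρ to Lemma 7 gives a tree decomposition of Γ in which σ is a candidate on every ordinary bag. Root it at a nonempty ordinary bag.

We show by induction on |D| that the algorithm accepts D, with the values of σ, in two cases: when D = B, and when D is a component of Γ minus an ordinary bag and occurs only below that bag. Let y be the highest node whose bag meets D. Its bag contains ∂D, and so does the bag of its parent if there is one. If y is ordinary, R3 applies by induction.

Otherwise y is the leaf of a piece with interior I and boundary W, and ρ⁻¹(D) ⊆ I. If I avoids T, then R1 applies. If not, the piece is special. The fibre of each vertex of ∂D meets I∪W and also meets the parent bag, which avoids I. So it meets W, and |∂D| ≤ |W|.

Suppose that the component of H−∂D containing D were large. It would contain β′ = β(A∪∂D∪W), and it meets B only in D. The set β′ avoids W and has too many vertices of X to lie in I, so it avoids I and hence D. It then lies in a component of H−B, against Lemma 2. The component is therefore small, and R2 applies.

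Thus (B,∅) is accepted, and every subproblem is answered correctly. ∎

Trying each table entry as a threshold computes Π(e), and keeping witnesses yields an optimal explanation. The same time bound therefore holds for MAP and for min-based conditional degrees.

## VII. CLASSIFICATION OF STRUCTURES

**Theorem 4.** Assume that, for some ε > 0 and all large m, deciding 3SAT on length m requires circuits of size 2^{m^ε}. Let 𝒞 be any class of structures.

1. π_m-D-MPE on 𝒞 is solvable in quasi-polynomial time if and only if γ(G) ≤ (log n(G))^{O(1)} on 𝒞.
2. π_∗-D-MPE on 𝒞 is solvable in quasi-polynomial time if and only if the treewidth of G is at most (log n(G))^{O(1)} on 𝒞.

*Proof.* Sufficiency follows from Theorem 3 in the first case, and from the usual dynamic programming over states on a tree decomposition in the second.

If γ is not polylogarithmic, choose structures G_i ∈ 𝒞 of growing size with γ(G_i) ≥ (log n(G_i))^i. Put m_i = ⌊γ(G_i)^δ⌋. Hard-wire G_i and its gate wall into the reduction of Theorem 1. A quasi-polynomial algorithm then gives circuits of size 2^{m_i^{o(1)}} for 3SAT on length m_i, against the assumption. The second case follows in the same way from Fact 4 and Theorem 2. ∎

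**Remark.** Under the Exponential Time Hypothesis, Theorem 3 cannot be improved to time φ(k)·n^{o(k)} for any computable φ, even for Boolean networks. Given a k×k Grid Tiling instance over [m], represent the coordinate shared by two adjacent cells by ⌈log m⌉ Boolean roots. Let one observed child per cell check that its at most four coordinates come from an allowed pair. Then n = O(k²m⁴). Only k² nodes can be centres of gates, so γ = O(k), and the lower bound for Grid Tiling [24, Chapter 14] applies.

## VIII. CONCLUSIONS

The hardness of min-based MPE extends to every structure with a large gate wall, and excluding such walls gives a polynomial algorithm. Under the assumption of Theorem 4, the two chain rules thus have different structural frontiers, although both problems are NP-complete. Two questions remain open. One is to close the gap between the linear lower bound and the large polynomial upper bound on the exponent. The other is to decide which classes with slowly growing gate number admit polynomial time.
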